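# A concavity result for the iteration count of the Jacobi-Proximal Alternating Direction Method of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobi-Proximal ADMM has a penalty parameter $\rho$ and a damping parameter $\gamma$. Choi and Choi [1] proved that it converges linearly for strongly convex smooth costs, and observed that its speed responds differently to the two parameters. We determine, up to constant factors, all the ways in which the speed on one fixed problem can depend on $(\rho,\gamma)$. The number of iterations that halves the error from every starting point is comparable to
$$\frac1\gamma+a\rho+\frac b{\gamma\rho}+\psi\Big(\rho,\frac1{\gamma\rho}\Big),$$
where $a$ and $b$ are primal and dual growth constants and $\psi$ is a concave function between two explicit bounds. The comparison constants do not depend on the problem. Conversely, every function of this form arises from a quadratic program.

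## 1 Introduction

Let $f_i:\mathbb R^{n_i}\to\mathbb R$ be convex, $A_i\in\mathbb R^{m\times n_i}$ and $c\in\mathbb R^m$. Our subject is the $N$-block problem
$$\min_{x_1,\dots,x_N}\ \sum_{i=1}^Nf_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^NA_ix_i=c.\tag{1.1}$$
It includes resource allocation and linearly constrained quadratic programming (LCQP). He, Xu and Yuan [2] and Deng et al. [3] introduced the following parallel method for it.

> **Algorithm 1** (Jacobi-Proximal ADMM). Given $x^0$ and $\lambda^0$, compute for $k=0,1,\dots$
> $$x_i^{k+1}=\arg\min_{x_i}\Big\{f_i(x_i)+\frac\rho2\Big\|A_ix_i+\sum_{j\ne i}A_jx_j^k-c-\frac{\lambda^k}\rho\Big\|^2+\frac12\|x_i-x_i^k\|_{P_i}^2\Big\},\quad 1\le i\le N,$$
> $$\lambda^{k+1}=\lambda^k-\gamma\rho\Big(\sum_{i=1}^NA_ix_i^{k+1}-c\Big).$$

The convergence conditions of [2, 3] ask $P_i$ to grow in proportion to $\rho$. The usual choices are $P_i=\rho\tau_iI$ (*standard proximal*) and $P_i=\rho(\tau_iI-A_i^TA_i)$ (*prox-linear*).

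Choi and Choi [1] proved linear convergence when the $f_i$ are strongly convex and smooth. They then ran the method on fixed problems over a grid of parameters. The best $\rho$ was often an intermediate value. Raising $\gamma$ helped for small $\rho$ and made little difference for large $\rho$. An upper bound on the rate cannot show whether such behavior is typical, so we ask:

*Which functions of $(\rho,\gamma)$ can be the iteration count of Algorithm 1 on a single problem?*

We answer this question up to constant factors. The natural variables turn out to be $\rho$ and $1/(\gamma\rho)$, which weight the primal and dual errors in the Lyapunov function of [1]. Apart from a term $1/\gamma$, the iteration count is comparable to a concave function of these two weights. Table 1 places the result among earlier ones.

| Ref. | Method | Problems | Statement |
|---|---|---|---|
| [3] | Algorithm 1 | convex | upper bound $o(1/k)$ |
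| [1] | Algorithm 1 | SC, smooth | linear upper bound |
| [7] | two-block ADMM | one block SC, smooth | rate that is tight over the class |
| [8] | two-block ADMM | special quadratic programs | optimal parameters |
| [9] | PDHG | metrically subregular | upper bound, tight on an example |
| This work | Algorithm 1 | SC, smooth | two-sided description for each problem, with a converse |

**Table 1.** SC stands for strongly convex, and PDHG for the primal-dual hybrid gradient method.

### 1.1 Related works

The range of convergent parameters was studied by He, Ma and Yuan [4], who treat Algorithm 1 as a proximal augmented Lagrangian method. For PDHG the corresponding question is treated in [5, 6].

Inside the convergent range, the closest works are those of Giselsson and Boyd [7] and Ghadimi et al. [8]. They obtain optimal penalties as geometric means of extreme curvatures, for the worst member of a class or for special quadratic programs. Lu and Yang [9] bound the iteration count of PDHG by the square of an error bound constant and show that the square can be attained. Ding, Lu and Yang [10] derive local linear convergence of splitting methods from primal and dual quadratic growth.

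For a given problem, Song et al. [11] and Fercoq [12] tune the parameter by local search on a spectral radius. Fercoq notes that the effect of the step size on the rate is not well understood outside the strongly convex-concave case. We know of no published characterization of the possible dependence on $(\rho,\gamma)$. Our question is in the spirit of the theorem of Greenbaum, Pták and Strakoš [13] on the possible convergence curves of GMRES.

Several tools in the proofs are borrowed. Comparing trajectories through a Fenchel–Young gap goes back to Brezis and Ekeland [14], and we interpolate implicit steps as in [15]. The descent estimate in Lemma 3.3 is standard in nonconvex ADMM [16]. The passage to an equivalent concave function comes from interpolation theory [17]. The eigenvector identity in Lemma 4.2 is known for saddle point matrices [18], and Lemma 4.4 imitates the tuned vibration absorber of mechanics.

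### 1.2 Contribution

Theorem 2.4 describes the iteration count of every strongly convex smooth problem as a function of both parameters. It is global and non-asymptotic, and its constants are independent of the dimensions, of $N$ and of all condition numbers. Theorem 2.5 shows that there are no further restrictions.

It follows that, with $\rho$ and the $P_i$ fixed, lowering $\gamma$ never gains more than a constant factor. In contrast, the dependence on $\rho$ can have any number of deep valleys, and the geometric-mean penalty can cost the square of the optimal count.

### 1.3 Organization

Section 2 contains the assumptions and the two theorems. Theorem 2.4 is proved in Section 3. Section 4 treats the LCQP model, proves Theorem 2.5 and gives two examples.

## 2 Statement of the main results

Put $n=\sum_in_i$, $A=[A_1\cdots A_N]$, $f(x)=\sum_if_i(x_i)$ and $\|z\|_M^2=z^TMz$. Fix $\bar\gamma\in[1,2)$, for instance $\bar\gamma=1.9$. We call $(\rho,\gamma)$ *admissible* if $\rho>0$ and $0<\gamma\le\bar\gamma$, and we consider only such pairs. The notation $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $\bar\gamma$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

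**Assumption 2.1.** Each $f_i$ is strongly convex and has a Lipschitz gradient.

**Assumption 2.2.** The matrix $A$ has rank $m$, and $m<n$.

**Assumption 2.3.** We have $P_i=\rho Q_i$, where $Q_i\succeq0$ does not depend on $(\rho,\gamma)$ and
$$R:=\operatorname{diag}(Q_i+A_i^TA_i)-A^TA\succ0.$$

The first two assumptions are those of [1], except that we exclude a one-point feasible set. The third holds for the standard proximal method if $\tau_i>(N-1)\|A_i\|^2$, and for the prox-linear method if $\tau_i>N\|A_i\|^2$. These are the conditions of [3] at $\gamma=1$.

Let $u^*=(x^*,\lambda^*)$ be the KKT pair and let $u^k=(x^k,\lambda^k)$. Throughout the paper,
$$s=\rho,\qquad t=\frac1{\gamma\rho},\qquad\|(x,\lambda)\|_{\rho,\gamma}^2=s\|x\|_R^2+t\|\lambda\|^2.$$
The error is nonincreasing in this norm (Lemma 3.1). We define the *iteration count* by
$$K(\rho,\gamma)=\min\Big\{k\ge1:\ \|u^k-u^*\|_{\rho,\gamma}\le\tfrac12\|u^0-u^*\|_{\rho,\gamma}\ \text{ for all }u^0\Big\}.$$

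Three constants of the problem enter the result. Let $D(\lambda)=\min_x\{f(x)-\langle\lambda,Ax-c\rangle\}$ be the dual function. Let $(x(p,q),\lambda(p,q))$ solve the perturbed KKT system $\nabla f(x)=A^T\lambda+p$, $Ax=c+q$. Set
$$a=\sup_{Ax=c,\ x\ne x^*}\frac{\|x-x^*\|_R^2}{2(f(x)-f(x^*))},\qquad b=\sup_{\lambda\ne\lambda^*}\frac{\|\lambda-\lambda^*\|^2}{2(D(\lambda^*)-D(\lambda))},$$
$$\chi=\max\Big\{\sup_{q\ne0}\frac{\|x(0,q)-x^*\|_R}{\|q\|},\ \sup_{p\ne0}\frac{\|\lambda(p,0)-\lambda^*\|}{\|p\|_{R^{-1}}}\Big\}.$$
Thus $1/a$ and $1/b$ are the primal and dual quadratic growth moduli, and $\chi$ measures the sensitivity of the solution. None of them depends on $(\rho,\gamma)$. Finally, define
$$V(s,t)=st+as+bt,\qquad\psi_0(s,t)=\chi^2\min\Big\{1,\frac sb,\frac ta\Big\}.\tag{2.1}$$

**Theorem 2.4.** *Under Assumptions 2.1–2.3, there is a concave function $\psi$ on $(0,\infty)^2$ with*
$$\psi_0\le\psi\le\chi^2\tag{2.2}$$
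*such that, for all admissible $(\rho,\gamma)$,*
$$K(\rho,\gamma)\asymp\frac1\gamma+a\rho+\frac b{\gamma\rho}+\psi\Big(\rho,\frac1{\gamma\rho}\Big).\tag{2.3}$$

**Theorem 2.5.** *Let $N\ge2$ and $a,b,\chi>0$, and let $\psi$ be any concave function satisfying (2.2). There is an $N$-block quadratic program satisfying Assumptions 2.1–2.3 for which the prox-linear method obeys (2.3) at all admissible $(\rho,\gamma)$, with constants depending only on $\bar\gamma$ and $N$.*

*For this problem, (2.3) also holds with $K$ replaced by $1/(1-\operatorname{spr}T)$, where $\operatorname{spr}T$ is the spectral radius of the iteration matrix. Moreover, the condition $\tau_i>N\|A_i\|^2/(2-\gamma)$ of [1, 3] holds for all $\gamma\le\bar\gamma$.*

Every nonnegative concave function on $(0,\infty)^2$ satisfies
$$\psi(s,t)\ge\min\Big\{1,\frac s{s_0},\frac t{t_0}\Big\}\,\psi(s_0,t_0).\tag{2.4}$$
Indeed, if $\theta>0$ is smaller than the minimum, then $(s,t)$ is a convex combination of $(s_0,t_0)$, with weight $\theta$, and another point of the quadrant. This gives the following rules for tuning.

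**Corollary 2.6.** *Let Assumptions 2.1–2.3 hold, and let $K_*$ be the minimum of $K$ over the admissible parameters.*

1. *If $\gamma\le\gamma'$, then $K(\rho,\gamma')\lesssim K(\rho,\gamma)\lesssim(\gamma'/\gamma)K(\rho,\gamma')$.*
2. *We have $K(\rho',\gamma)\lesssim\max\{\rho/\rho',\rho'/\rho\}K(\rho,\gamma)$. Hence $\min_{j\in\mathbb Z}K(2^j,1)\lesssim K_*$.*
3. *If $\rho_1\le\rho_2\le\rho_3$, then $K(\rho_2,\gamma)\lesssim K(\rho_1,\gamma)+K(\rho_3,\gamma)+K_*^2$.*

*Proof.* By (2.4), each of the four terms in (2.3) satisfies the comparisons in parts 1 and 2. Combining the two comparisons gives the bound for the dyadic grid. For part 3, note that $V$ is convex in $\rho$ for fixed $\gamma$, and that $\psi\le\chi^2$. At every admissible pair we have $\chi^2\le\gamma V\psi_0\lesssim K^2$, so $\chi^2\lesssim K_*^2$. ∎

**Remark 2.7.** For large $\rho$, (2.3) gives $K\asymp a\rho$, which does not involve $\gamma$. For small $\rho$ it gives $K\asymp b/(\gamma\rho)$. These are the two behaviors reported in [1], although the randomly drawn $P_i$ used there need not satisfy Assumption 2.3.

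## 3 Proof of the main result

We first normalize the iteration. Put $h=\sqrt\gamma$ and $\eta=\rho h$, so that $s=\eta/h$ and $t=1/(\eta h)$. Let $B=AR^{-1/2}$ and
$$F_1(x)=f(x^*+R^{-1/2}x)-f(x^*)-\langle\lambda^*,Bx\rangle,\qquad F(x)=F_\eta(x)=F_1(x/\sqrt\eta).$$
The function $F$ and its conjugate $F^*$ are nonnegative and vanish at $0$.

From now on, $x$ stands for $\sqrt\eta R^{1/2}(x-x^*)$ and $\lambda$ stands for $(\lambda-\lambda^*)/\sqrt\eta$. The error norm becomes $h^{-1/2}\|u\|$, so $K$ is the number of steps needed to halve the Euclidean norm.

In the original variables, the optimality condition of Algorithm 1 is
$$\nabla f(x^{k+1})=A^T\big(\lambda^k-\rho(Ax^{k+1}-c)\big)+\rho R(x^k-x^{k+1}).$$
In the new variables, with $g^k=\nabla F(x^{k+1})$, one step therefore reads
$$\begin{gathered}u^{k+1}=u^k-hr^k,\qquad r^k=(p^k,q^k)=(g^k-B^T\mu^k,\ Bx^{k+1}),\\ \hat u^k:=(x^{k+1},\mu^k)=u^k-(hp^k,\ q^k/h).\end{gathered}\tag{3.1}$$
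The step is uniquely determined by $u^k$. Hence any pair $(x,\mu)$ occurs as $\hat u^0$: it suffices to start from
$$u^0=(x+hp,\ \mu+q/h),\qquad p=\nabla F(x)-B^T\mu,\quad q=Bx.\tag{3.2}$$

**Lemma 3.1.** *We have*
$$\Delta_k:=\|u^k\|^2-\|u^{k+1}\|^2=2h\langle g^k,x^{k+1}\rangle+h^2\|p^k\|^2+(2-\gamma)\|q^k\|^2.\tag{3.3}$$
*All three terms are nonnegative, and $\|r^k\|$ is nonincreasing.*

*Proof.* Expand $\Delta_k=2h\langle r^k,u^k\rangle-h^2\|r^k\|^2$, and use (3.1) and $\langle r^k,\hat u^k\rangle=\langle g^k,x^{k+1}\rangle$. The last quantity equals $F(x^{k+1})+F^*(g^k)\ge0$.

The identity uses only the linear relations (3.1), so it also holds for the difference of two trajectories. Since $\nabla F$ is monotone, the step is nonexpansive. Applying this to $u^k$ and $u^{k+1}$ gives $\|r^{k+1}\|\le\|r^k\|$. ∎

Put $\alpha=a\eta$ and $\beta=b/\eta$, so that $hV=1/h+\alpha+\beta$. Let $X(q)$ minimize $F$ subject to $Bx=q$. Let $x_p$ minimize $F-\langle p,\cdot\rangle$ on $\ker B$, and write
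$$\Gamma(p)=\nabla F(x_p)=p+B^T\Lambda(p).$$
The function $p\mapsto F^*(\Gamma(p))$ is conjugate to $F$ restricted to $\ker B$, and $q\mapsto F(X(q))$ is conjugate to $F^*\circ B^T$. Therefore $\alpha,\beta,\chi$ are the least constants such that, for all $p$ and $q$,
$$F^*(\Gamma(p))\le\frac\alpha2\|p\|^2,\quad F(X(q))\le\frac\beta2\|q\|^2,\quad\|X(q)\|\le\chi\|q\|,\quad\|\Lambda(p)\|\le\chi\|p\|.\tag{3.4}$$
They are finite, because $F$ and $F^*$ lie between positive definite quadratic forms and $B^T$ is injective.

**Lemma 3.2.** *Let $q=Bx$ and $g=\nabla F(x)=B^T\mu+p$. Then*
$$\|x\|\le\chi\|q\|+\sqrt{2\alpha F(x)},\qquad\|\mu\|\le\chi\|p\|+\sqrt{2\beta F^*(g)},\tag{3.5}$$
$$\langle g,x\rangle\le5\big(\alpha\|p\|^2+\beta\|q\|^2\big).\tag{3.6}$$

*Proof.* For all $p'$ and $q'$, the Fenchel–Young inequality and (3.4) give
$$F(x)\ge\langle\Gamma(p'),x\rangle-F^*(\Gamma(p'))\ge\langle p',x\rangle-\chi\|p'\|\|q\|-\tfrac\alpha2\|p'\|^2,$$
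$$F^*(g)\ge\langle g,X(q')\rangle-F(X(q'))\ge\langle\mu,q'\rangle-\chi\|p\|\|q'\|-\tfrac\beta2\|q'\|^2.$$
Maximizing over $p'$ and $q'$ proves (3.5).

For (3.6), let $\Theta=\alpha\|p\|^2+\beta\|q\|^2$, $x_\pm=X(\pm2q)$ and $g_\pm=\Gamma(\pm2p)$. For each of the four choices of signs,
$$\langle g_\pm,x_\pm\rangle\le F^*(g_\pm)+F(x_\pm)\le2\Theta.$$
The four products sum to zero, since $g_++g_-\in\operatorname{ran}B^T$ and $x_++x_-\in\ker B$. Hence $-\langle g_+,x_+\rangle\le6\Theta$. The same orthogonality gives $\langle2g-g_+,2x-x_+\rangle=0$, and so
$$4\langle g,x\rangle=2\langle g,x_+\rangle+2\langle g_+,x\rangle-\langle g_+,x_+\rangle\le2\big(F^*(g)+F(x)\big)+4\Theta+6\Theta.$$
Since $F^*(g)+F(x)=\langle g,x\rangle$, this is (3.6). ∎

In (3.3) the term $\|p^k\|^2$ carries the factor $h^2=\gamma$, which may be small. The next lemma removes this factor after an initial phase.

**Lemma 3.3.** *Let $k_0=\lceil h^{-2}\rceil$. Then $\sum_{k\ge k_0}\|r^k\|^2\lesssim\|u^0\|^2$. Consequently $\|r^{k_0+j}\|^2\lesssim\|u^0\|^2/j$ for $j\ge1$.*

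*Proof.* By (3.3), $\sum_k\|q^k\|^2\lesssim\|u^0\|^2$. Let
$$\mathcal L(x,\lambda)=F(x)-\langle\lambda,Bx\rangle+\frac1{2h}\|Bx\|^2,\qquad\mathcal L_k=\mathcal L(x^k,\lambda^k).$$
The convex function $\mathcal L(\cdot,\lambda^k)$ has gradient $p^k$ at $x^{k+1}$. Together with the multiplier update, this gives
$$\mathcal L_{k+1}\le\mathcal L_k-h\|p^k\|^2+h\|q^k\|^2.\tag{3.7}$$
We also have $\mathcal L_k\ge-\frac h2\|\lambda^k\|^2\ge-\frac h2\|u^0\|^2$ for every $k$.

Since $\sum_k\Delta_k\le\|u^0\|^2$, some $i\in\{1,\dots,k_0\}$ has $\Delta_{i-1}\le h^2\|u^0\|^2$. For this index,
$$\mathcal L_i\le F(x^i)+\frac1h\|q^{i-1}\|^2+\frac h2\|\lambda^i\|^2\lesssim\frac{\Delta_{i-1}}h+h\|u^0\|^2\lesssim h\|u^0\|^2.$$
Summing (3.7) over $k\ge i$ gives $\sum_{k\ge i}\|p^k\|^2\lesssim\|u^0\|^2$. The last claim follows because $\|r^k\|$ is nonincreasing. ∎

**Proposition 3.4.** *We have $V+\psi_0\lesssim K\lesssim V+\chi^2$.*

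*Proof.* By (3.1), (3.5) and (3.3),
$$\begin{aligned}\|u^k\|^2&\lesssim\chi^2\|r^k\|^2+(\alpha+\beta)\langle g^k,x^{k+1}\rangle+h^2\|p^k\|^2+h^{-2}\|q^k\|^2\\&\lesssim\chi^2\|r^k\|^2+V\Delta_k.\end{aligned}$$
Summing over $k_0\le k<k_0+j$ and using Lemma 3.3 gives $j\|u^{k_0+j}\|^2\lesssim(\chi^2+V)\|u^0\|^2$. Since $k_0\lesssim V$, the upper bound follows.

For the lower bound, (3.3) and (3.6) give $\Delta_k\lesssim h^2V\|r^k\|^2\le h^2V\|r^0\|^2$. Summing over $k<K$ yields $\|u^0\|^2\lesssim Kh^2V\|r^0\|^2$. Thus
$$K\gtrsim\frac{E^2}{h^2V},\qquad E:=\sup_{u^0\ne0}\frac{\|u^0\|}{\|r^0\|}.\tag{3.8}$$
We bound $E$ from below with two choices in (3.2). The pair $(x_p,\Lambda(p))$ has $r^0=(p,0)$, and gives
$$\|\Lambda(p)\|\le E\|p\|,\qquad F^*(\Gamma(p))\le\langle p,x_p\rangle\le\langle r^0,u^0\rangle\le E\|p\|^2.$$
The point $X(q)$ with its multiplier has $r^0=(0,q)$, and gives
$$\|X(q)\|\le E\|q\|,\qquad F(X(q))+\|q\|^2/h\le\langle r^0,u^0\rangle\le E\|q\|^2.$$
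Hence $E\ge\max\{\chi,\alpha/2,\beta/2,1/h\}\gtrsim\chi+hV$. Now (3.8) gives $K\gtrsim V+\chi^2/(\gamma V)$. Finally,
$$\frac{\chi^2}{\gamma V}=\frac{\chi^2}{1+a/t+b/s}\ge\frac{\psi_0}3.\qquad∎$$

Next we compare two parameter pairs on the same problem. Primes mark the objects belonging to the second pair $(\eta',h')$. Each trajectory is written in its own normalized variables, and the matrix $B$ is common to both.

We place the trajectories on a common time axis. For $\tau=kh+\xi$ with $0\le\xi<h$, set $u(\tau)=u^k-\xi r^k$. On this interval, let $r,p,q,g,\hat u,\hat x$ take the constant values $r^k,p^k,q^k,g^k,\hat u^k,x^{k+1}$. The primed trajectory is interpolated in the same way with step $h'$.

**Lemma 3.5.** *Let $\theta>0$ and $z(\tau)=\sqrt\theta\,u(\tau)-u'(\tau)$. For every $\bar\tau\ge0$,*
$$\begin{aligned}\tfrac12\|z(\bar\tau)\|^2-\tfrac12\|z(0)\|^2\le{}&-\int_0^{\bar\tau}\langle\sqrt\theta g-g',\sqrt\theta\hat x-\hat x'\rangle\,d\tau\\&+\sqrt\theta\int_0^{\bar\tau}\Big[(h+h')\|p\|\|p'\|+\Big(\frac1h+\frac1{h'}\Big)\|q\|\|q'\|\Big]d\tau.\end{aligned}\tag{3.9}$$

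*Proof.* Let $e=u-\hat u=((h-\xi)p,(1/h-\xi)q)$, and define $e'$ likewise. When we differentiate, the terms containing $B$ cancel, and almost everywhere
$$\frac12\frac d{d\tau}\|z\|^2=-\langle\sqrt\theta g-g',\sqrt\theta\hat x-\hat x'\rangle-\langle\sqrt\theta r-r',\sqrt\theta e-e'\rangle.$$
The integral of $\langle r,e\rangle$ over $[kh,kh+\xi]$ equals
$$(h\xi-\xi^2/2)\|p^k\|^2+(\xi/h-\xi^2/2)\|q^k\|^2.$$
It is nonnegative because $\xi\le h\le2/h$. So the integrals of $-\theta\langle r,e\rangle$ and $-\langle r',e'\rangle$ can be dropped. The two mixed terms are bounded by the last integral in (3.9), since $|h-\xi|\le h$ and $|1/h-\xi|\le1/h$. ∎

We apply this lemma twice. The first application changes $\eta$ and lengthens the step.

**Lemma 3.6.** *Let $h'\ge h$ and $\theta=\max\{\eta/\eta',\eta'/\eta\}$. Then $K'\lesssim\max\{1,\theta h/h'\}K$.*

*Proof.* Take any primed trajectory with $U=\|u'^0\|>0$. Start the other one at $u^0=u'^0/\sqrt\theta$, so that $z(0)=0$. Put
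$$\bar\tau=Kh,\qquad J=\lceil\bar\tau/h'\rceil,\qquad\delta=1-\|u'^J\|^2/U^2.$$
We show that $\delta$ cannot be too small.

The functions $F_1$ and $F_1^*$ are nondecreasing along rays from $0$, and $F_\eta^*(g)=F_1^*(\sqrt\eta g)$. Since $\eta/\theta\le\eta'\le\theta\eta$, it follows that
$$F_\eta(\hat x'/\sqrt\theta)+F_\eta^*(g'/\sqrt\theta)\le F_{\eta'}(\hat x')+F_{\eta'}^*(g')=\langle g',\hat x'\rangle.$$
The Fenchel–Young inequality for $F_\eta$ then gives
$$\langle g,\hat x'/\sqrt\theta\rangle+\langle g'/\sqrt\theta,\hat x\rangle\le\langle g,\hat x\rangle+\langle g',\hat x'\rangle,$$
that is,
$$-\langle\sqrt\theta g-g',\sqrt\theta\hat x-\hat x'\rangle\le(\theta-1)\langle g',\hat x'\rangle.$$
By (3.3), the first term on the right of (3.9) is therefore at most $\theta\delta U^2/2$.

With integrals over $[0,\bar\tau]$, (3.3) also gives
$$\theta\!\int\!\|p\|^2\le\frac{U^2}h,\quad\int\!\|p'\|^2\le\frac{\delta U^2}{h'},\quad\theta\!\int\!\|q\|^2\lesssim hU^2,\quad\int\!\|q'\|^2\lesssim h'\delta U^2.$$
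The Cauchy–Schwarz inequality in (3.9) now yields
$$\|z(\bar\tau)\|^2\lesssim\big(\theta\delta+\sqrt{\delta h'/h}\,\big)U^2.$$
The definition of $K$ gives $\sqrt\theta\|u(\bar\tau)\|\le U/2$. Also $\|u'^J-u'(\bar\tau)\|\le h'\|r'^{J-1}\|\lesssim\sqrt\delta\,U$ by (3.3). Hence
$$\sqrt{1-\delta}\le\frac12+C\big(\theta\delta+\sqrt{\delta h'/h}\,\big)^{1/2}.$$
This forces $\delta\gtrsim1/\max\{\theta,h'/h\}$.

The starting point was arbitrary, so we may repeat the estimate to get $K'\lesssim J\max\{\theta,h'/h\}$. Proposition 3.4 gives $K\gtrsim h^{-2}$, so $\bar\tau/h'\gtrsim1$ and $J\lesssim Kh/h'$. The claim follows. ∎

The second application keeps $\eta$ and shortens the step. Here we match the initial velocities instead of the initial points.

**Lemma 3.7.** *Let $h'\le h$ and $\eta'=\eta$. Then $K'\lesssim h'^{-2}+Kh/h'$.*

*Proof.* Put $\bar\tau=Kh$, $J=\lceil\bar\tau/h'\rceil$ and $M=h'^{-2}+\bar\tau/h'$. Run the primed method from a point of norm $U$ for $\lceil h'^{-2}\rceil+j$ steps, and reset the index to $0$. Then $\|u'^0\|\le U$, and Lemma 3.3 gives $\varepsilon:=\|r'^0\|\lesssim U/\sqrt j$.

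By (3.2), we can start the unprimed method so that $\hat u^0=\hat u'^0$. Both methods use the same function $F$, so $r^0=r'^0$ and $\|u^0-u'^0\|\le2\varepsilon/h'$. By Lemma 3.1, $\|r\|$ and $\|r'\|$ never exceed $\varepsilon$.

Apply (3.9) with $\theta=1$. Its first term is nonpositive because $\nabla F$ is monotone. Hence $\|u(\bar\tau)-u'(\bar\tau)\|^2\lesssim M\varepsilon^2$. Since $\|u(\bar\tau)\|\le\|u^0\|/2$ and $\|u'^J-u'(\bar\tau)\|\le h'\varepsilon$, we obtain
$$\|u'^J\|\le\big(\tfrac12+C\sqrt{M/j}\,\big)U.$$
For a suitable $j\lesssim M$, the right side is at most $0.7U$. The total number of steps is $\lesssim M$, and two such rounds halve the norm. ∎

**Proposition 3.8.** *For any two admissible pairs,*
$$K'\lesssim s't'+\max\Big\{1,\frac{s'}s,\frac{t'}t\Big\}K.\tag{3.10}$$

*Proof.* With $\theta$ as in Lemma 3.6, we have $\max\{s'/s,t'/t\}=\theta h/h'$ and $s't'=h'^{-2}$. If $h'\ge h$, apply Lemma 3.6. If $h'<h$, Lemma 3.6 bounds the count at $(\eta',h)$ by $C\theta K$. Lemma 3.7 then gives $K'\lesssim h'^{-2}+\theta Kh/h'$. ∎

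*Proof of Theorem 2.4.* Regard $K$ as a function of $(s,t)$. On the whole quadrant, define
$$\Psi(s',t')=\inf_{(s,t)\text{ admissible}}\Big(1+\frac{s'}s+\frac{t'}t\Big)K(s,t),\qquad\psi=\min\{\chi^2,\ \Psi+\psi_0\}.$$
The function $\Psi$ is an infimum of nonnegative affine functions, and $\psi_0$ is concave. So $\psi$ is concave and satisfies (2.2).

At admissible points $\Psi\le3K$, so Proposition 3.4 gives $V+\psi\lesssim K$. In the other direction, Proposition 3.4 gives $K\lesssim V+\chi^2$, and Proposition 3.8 gives $K\lesssim V+\Psi$. Together they give $K\lesssim V+\psi$. ∎

## 4 The LCQP model

In this section $a,b,\chi,\psi$ are the data of Theorem 2.5, and $V,\psi_0$ are defined by (2.1). Constants may depend on $N$ as well as on $\bar\gamma$.

### 4.1 Construction of the quadratic programs

We take a direct sum of small problems. For these, $K$ can be read from the spectrum.

**Lemma 4.1.** *Let $T$ be a matrix of order at most $6$ with $\|T\|\le1$ and $\operatorname{spr}T<1$. Let $K$ be the least $k$ with $\|T^k\|\le1/2$. Then $K\asymp1/(1-\operatorname{spr}T)$. If $\|Tu-zu\|\le\varepsilon\|u\|$ for some complex $u\ne0$ and $|z|=1$, then $K\ge1/(2\varepsilon)$.*

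*Proof.* We have $K(1-\operatorname{spr}T)\ge1-(\operatorname{spr}T)^K\ge1/2$.

For the reverse bound, take $k=\lceil3/(1-\operatorname{spr}T)\rceil$. In a Schur basis, $T^k$ is the sum of a diagonal matrix of norm at most $0.05$ and a strictly triangular matrix of norm at most $1.05$. The sixth power of the latter vanishes, so $\|T^{6k}\|\le1.1^6-1.05^6<1/2$.

The last claim follows from $\|T^Ku-z^Ku\|\le K\varepsilon\|u\|$. ∎

Put $\nu=\sqrt{N/(2-\bar\gamma)}$. Let $G_1,G_2\succ0$ and $S$ be symmetric matrices of order $l\in\{1,2\}$. The *model problem* $(G_1,G_2,S)$ has $x=(x',x'')\in\mathbb R^l\times\mathbb R^l$ and
$$A=\big[\,0\ \ (1+\nu^2)^{-1/2}I\,\big],\qquad c=0,\qquad R=I-A^TA,\qquad f(x)=F_1(R^{1/2}x),$$
where
$$F_1(x',x'')=\tfrac12\|x'-Sx''/\nu\|_{G_1^{-1}}^2+\tfrac12\|x''/\nu\|_{G_2}^2.$$
Then $B=[\,0\ \ I/\nu\,]$. We make the cost separable at the end. Section 3 applies in the meantime, since it uses only (3.1).

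Solving $p=\nabla F_\eta(x)-B^T\mu$ and $q=Bx$, with $p=(p',p'')$, gives
$$x'=\eta G_1p'+Sq,\qquad x''=\nu q,\qquad\mu=-Sp'-\nu p''+G_2q/\eta.$$
By (3.1), $u^k=Yr^k$ and the iteration matrix is $T=I-hY^{-1}$, where
$$Y=\begin{pmatrix}hI+\eta G_1&0&S\\0&hI&\nu I\\-S&-\nu I&h^{-1}I+G_2/\eta\end{pmatrix}.$$
Call an eigenvalue $\zeta=\sigma+i\omega$ of $Y$ *oscillatory* if $|\omega|>\max\{\sigma,2\nu\}$.

**Lemma 4.2.** *Suppose that $\|G_1\|\le a$ and $\|G_2\|\le b$. Then*
$$K\lesssim V+\max_{\zeta\text{ oscillatory}}\frac{\|S\|^2}{h\sigma},\tag{4.1}$$
*where an empty maximum is $0$. If $\zeta$ is oscillatory and $(v,w,y)$ is a unit eigenvector, then $|\omega|\le2\|S\|$, $\|y\|^2=1/2$, $\|v\|^2\ge3/8$, and*
$$h\sigma\ge\gamma\|v\|^2+\|y\|^2+\frac{\|v\|_{G_1}^2}t+\frac{\|y\|_{G_2}^2}s.\tag{4.2}$$

*Proof.* For any unit eigenvector, the symmetric and skew parts of $Y$ give
$$\sigma=h\|v\|^2+h\|w\|^2+\frac{\|y\|^2}h+\eta\|v\|_{G_1}^2+\frac{\|y\|_{G_2}^2}\eta,\qquad|\omega|\le\|S\|+\nu.$$
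This proves (4.2) and $h/\bar\gamma\le\sigma\le2hV$. The corresponding eigenvalue $z=1-h/\zeta$ of $T$ satisfies
$$\frac1{1-|z|^2}=\frac{|\zeta|^2}{h(2\sigma-h)}\lesssim V+\frac{\omega^2}{h\sigma}.$$

The matrix $\operatorname{diag}(I,I,-I)Y$ is symmetric. So $\omega\ne0$ implies $\|v\|^2+\|w\|^2=\|y\|^2=1/2$, and hence $h\sigma\ge1/2$. It follows that $\omega^2/(h\sigma)\lesssim V$ whenever $|\omega|\le\sigma$ or $|\omega|\le2\nu$.

If $\zeta$ is oscillatory, then $|\omega|>2\nu$ gives $|\omega|\le2\|S\|$. The second block row gives $(\zeta-h)w=\nu y$, so $\|w\|\le\|y\|/2$ and $\|v\|^2\ge3/8$. Lemma 4.1 now gives (4.1). ∎

The smallest model attains the lower bound of Proposition 3.4 at all parameters.

**Lemma 4.3.** *The model problem with $l=1$ and $(G_1,G_2,S)=(a,b,\chi)$ has $K\asymp V+\psi_0$.*

*Proof.* Here $F^*(\Gamma(p))=a\eta|p'|^2/2$, $F(X(q))=bq^2/(2\eta)$ and $X(q)=(\chi q,\nu q)$. So the growth constants are $a$ and $b$, and the sensitivity is at least $\chi$. Proposition 3.4 gives the lower bound. For an oscillatory eigenvalue, (4.2) gives $h\sigma\gtrsim1+a/t+b/s$. Then (4.1) gives the upper bound. ∎

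The next model reaches $\psi$ at one prescribed point and stays below a multiple of $V+\psi$ everywhere. It couples a lightly damped oscillator to a heavily damped one of the same frequency.

**Lemma 4.4.** *Let $(s_0,t_0)$ be an admissible point at which $\psi>\max\{V,\psi_0\}$. There is a model problem with $l=2$ such that $K\lesssim V+\psi$ at all admissible points and $K(s_0,t_0)\gtrsim\psi(s_0,t_0)$.*

*Proof.* Since $\psi_0(s_0,t_0)<\chi^2$, we have $t_0<a$ or $s_0<b$. Suppose first that $t_0<a$. Put $\omega_0=\sqrt{\psi(s_0,t_0)}$ and $\kappa=\sqrt{as_0}$, so that $\kappa\le\omega_0\le\chi$. Take
$$G_1=\begin{pmatrix}a&0\\0&t_0\end{pmatrix},\qquad G_2=\min\{b,s_0\}I,\qquad S=\begin{pmatrix}\omega_0^2&\omega_0\kappa\\\omega_0\kappa&\omega_0^2\end{pmatrix}^{1/2}.$$
Then $\|S\|^2\le2\omega_0^2$.

*Upper bound.* Let $\zeta$ be oscillatory, with unit eigenvector $(v,w,y)$. Eliminating $w$ gives $\phi y=Sv$, where
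$$\phi=\frac1h+\frac{\min\{b,s_0\}}\eta-\zeta+\frac{\nu^2}{h-\zeta}.$$
By (4.2), the first two terms sum to at most $2\sigma$. Hence $|\phi|\le4|\omega|\lesssim\omega_0$. The first block row becomes
$$\phi\,\big((h-\zeta)I+\eta G_1\big)v+S^2v=0.\tag{4.3}$$
Multiply its first component by $v_2$ and its second by $v_1$, and subtract. This gives
$$\phi\,\eta(a-t_0)v_1v_2=\omega_0\kappa(v_1^2-v_2^2).$$
If $|v_1|\ge|v_2|/2$, then $|v_1|\gtrsim1$. Otherwise $|v_2|\gtrsim1$, and the identity gives $|v_1|\gtrsim\kappa/(a\eta)$. Since $\eta^2=s/t$, in both cases
$$\frac at|v_1|^2\gtrsim\min\Big\{\frac at,\frac{s_0}s\Big\}.$$
Inserting this in (4.2), we get
$$h\sigma\gtrsim1+\frac{t_0}t+\min\Big\{\frac at,\frac{s_0}s\Big\}+\min\Big\{\frac bs,\frac{s_0}s\Big\}.$$
If one of the two minima equals $s_0/s$, then $\omega_0^2/(h\sigma)\lesssim\psi(s,t)$ by (2.4). Otherwise $h\sigma\gtrsim1+a/t+b/s$, and $\omega_0^2/(h\sigma)\lesssim\psi_0(s,t)$. Now (4.1) gives $K\lesssim V+\psi$.

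*Lower bound.* At $(s_0,t_0)$ we have $\eta t_0=s_0/\eta=\kappa^2/(a\eta)=1/h$. Take
$$v=\Big(-\frac{i\kappa}{a\eta},\,1\Big),\qquad y=\frac{iSv}{\omega_0},\qquad e=(v,0,y).$$
Direct multiplication gives
$$(Y-i\omega_0I)e=\Big(hv+(0,2/h),\ \ \nu y,\ \ y/h+G_2y/\eta\Big).$$
So $\zeta=h/2+i\omega_0$ satisfies $\|(Y-\zeta I)e\|\le C\|e\|/h$.

If $\omega_0<2C/h$, then $K\gtrsim h^{-2}\gtrsim\omega_0^2$ by Proposition 3.4. Otherwise $u=Ye$ has $\|u\|\ge\omega_0\|e\|/2$. The number $z=1-h/\zeta$ has modulus $1$, and
$$\|Tu-zu\|=\frac h{|\zeta|}\|(Y-\zeta I)e\|\le\frac{2C}{\omega_0^2}\|u\|.$$
Lemma 4.1 again gives $K\gtrsim\omega_0^2$.

*The case $s_0<b$.* Take $\kappa=\sqrt{bt_0}$, $G_1=\min\{a,t_0\}I$ and $G_2=\operatorname{diag}(b,s_0)$, with $S$ given by the same formula. Now $\phi v=-Sy$, where $\phi=h+\eta\min\{a,t_0\}-\zeta$, and (4.2) gives $|\phi|\le5|\omega|$. In place of (4.3) we obtain
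$$\phi\,\Big(\Big(\frac1h-\zeta+\frac{\nu^2}{h-\zeta}\Big)I+\frac{G_2}\eta\Big)y+S^2y=0.$$
The scalar term cancels in the same subtraction, which gives $(b/s)|y_1|^2\gtrsim\min\{b/s,t_0/t\}$. The upper bound follows with $(a,t,t_0)$ and $(b,s,s_0)$ exchanged.

For the lower bound, take $y=(-i\kappa\eta/b,1)$, $v=-iSy/\omega_0$ and $e=(v,0,y)$. Then
$$(Y-i\omega_0I)e=\Big(hv+\eta G_1v,\ \ \nu y,\ \ y/h+(0,2/h)\Big),$$
and the rest is unchanged. ∎

*Proof of Theorem 2.5.* Let $\mathcal Z$ be the set of admissible points $(s_0,t_0)=(2^i,2^j)$, with $i,j\in\mathbb Z$, at which $\psi>\max\{V,\psi_0\}$. Such points satisfy $as_0\le\chi^2$, $bt_0\le\chi^2$ and $s_0t_0\ge1/2$, so $\mathcal Z$ is finite.

Form the direct sum of the problem in Lemma 4.3 and the problems in Lemma 4.4 for all points of $\mathcal Z$. The iteration decouples, so $K$ and $\operatorname{spr}T$ are the maxima of their values on the summands. Hence
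$$V+\psi_0\lesssim K\lesssim V+\psi,$$
and Lemma 4.1 gives $K\asymp1/(1-\operatorname{spr}T)$. Moreover, $K\gtrsim V+\psi$ at every admissible dyadic point, whether or not it lies in $\mathcal Z$.

Given any admissible $(s,t)$, round both coordinates up to powers of two $(s_0,t_0)$. This point is admissible. By (2.4), (3.10) and $K\gtrsim st$,
$$(V+\psi)(s,t)\le(V+\psi)(s_0,t_0)\lesssim K(s_0,t_0)\lesssim K(s,t).$$
This proves (2.3).

It remains to put the problem in the form (1.1). Repeat a summand if necessary, so that $n\ge N$. Diagonalize the Hessian of $f$ by an orthogonal change of variables, and divide the new coordinates into $N$ nonempty groups. The cost is now separable.

The prox-linear choice $Q_i=I-A_i^TA_i\succeq0$ gives $R=I-A^TA$ for every grouping. So Algorithm 1 is the iteration analyzed above, written in the new coordinates. Finally,
$$\frac{N\|A_i\|^2}{2-\gamma}\le\frac{\nu^2}{1+\nu^2}<1=\tau_i.\qquad∎$$

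### 4.2 Two examples

In both examples $\gamma=1$ and $a=b=1$. The conclusions hold for the asymptotic count $1/(1-\operatorname{spr}T)$ as well as for $K$, so they are not caused by our choice of norm.

**The geometric-mean penalty can square the count.** After a rotation, the problem of Lemma 4.3 has two scalar blocks and one constraint. For large $\chi$, its Hessian has determinant $\asymp1$ and trace $\asymp\chi^2$. The geometric mean of its extreme curvatures is therefore $\asymp1$. By Lemma 4.3,
$$K(\rho,1)\asymp\max\{\rho,\rho^{-1}\}+\chi^2\min\{\rho,\rho^{-1}\}.$$
This curve has the shape of a W. It is of order $\chi$ at $\rho=\chi^{\pm1}$, and of order $\chi^2$ at $\rho\asymp1$. In particular, the exponent of $K_*$ in part 3 of Corollary 2.6 is sharp.

**There can be arbitrarily many deep valleys.** Fix an integer $J\ge2$ and a large number $M$. Put $\chi=M^J$, $\rho_j=M^{2j-1}$ for $1\le j\le J$, and
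$$\psi(s,t)=\chi^2\min\Big\{1,\ \frac1M\min_{1\le j\le J}\Big(\frac s{\rho_j}+\rho_jt\Big)\Big\}.$$
This function is concave, and it satisfies (2.2) because $\rho_j\ge M$. Theorem 2.5 gives a strongly convex quadratic program with
$$K(M^{2j-1},1)\lesssim\chi^2/M,\qquad K(M^{2j},1)\gtrsim\chi^2\qquad(1\le j\le J).$$
Thus $J$ valleys are separated by peaks that are higher by a factor of order $M$.

## 5 Conclusion

On each strongly convex smooth problem, the iteration count of the Jacobi-Proximal ADMM is comparable to $1/\gamma$ plus a concave function of $\rho$ and $1/(\gamma\rho)$. We identified the concave functions that occur, and showed that quadratic programs produce all of them. For tuning, $\gamma=1$ and a dyadic grid in $\rho$ lose only a constant factor, but the dependence on $\rho$ cannot be assumed unimodal.

Our constants deteriorate as $\bar\gamma\to2$. The results do not cover indefinite $R$, and they do not compare different choices of the matrices $Q_i$.
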